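# Return to Equilibrium in Random All-to-All Quantum Boltzmann Machines at Every Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arguments that hidden units thermalize the visible units of a quantum neural network usually assume a unitary design. We prove thermalization directly for two-local Hamiltonians with independent Gaussian couplings between all pairs of qubits and i.i.d. on-site fields of any finite variance. We treat the model with all nine Pauli couplings and the Sherrington–Kirkpatrick model in any nonzero transverse field. Fix the number of visible qubits and any inverse temperature $0<\beta<\infty$, including in a spin-glass phase. After an arbitrary channel acts on the visible qubits of the Gibbs state, the time-averaged state of the closed system returns to the Gibbs state in global trace norm. Eigenstates sampled with Gibbs weights individually obey detailed balance for visible observables, and their mean entanglement entropy is at least proportional to the number of visible qubits. All statements hold in expectation over the weights as the number of hidden qubits, and the averaging time where relevant, tend to infinity. We obtain no rate of convergence.

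## I. Introduction

A quantum Boltzmann machine represents data by the Gibbs state of a Hamiltonian on visible and hidden qubits [1]. Ortiz Marrero, Kieferová and Wiebe [2] observed that the hidden units can act as a heat bath, which erases what the visible units hold and flattens the training landscape. Their proofs assume that the circuit, or the eigenbasis of the Hamiltonian, is drawn from a unitary 2-design. Their numerical experiments use random two-local Hamiltonians, to which those proofs do not apply. To see the gradients decay in the Boltzmann machine, they made the on-site terms small.

This leaves the physical question open. Does a closed system with only two-body interactions act as a bath for its own qubits? The alternative is many-body localization, in which conserved quantities retain local information forever [3]. Localization is most plausible in strong random fields or at low temperature, and it has been reported numerically in the quantum Sherrington–Kirkpatrick model [4].

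In this paper we prove that the random all-to-all models act as their own bath at every fixed positive temperature and for every field strength. Whatever is written into a fixed number of visible qubits of the Gibbs state disappears from the time-averaged state of the whole system as that system grows. The result covers the region where spin-glass order is known to exist [5]. We also show that Gibbs-typical eigenstates satisfy detailed balance one at a time and obey a volume law on the visible qubits.

Earlier rigorous results concern other settings. Eigenstate thermalization is known for Wigner matrices [6] and for translation-invariant ensembles with interactions on all sites at once [7]. Both have exponentially many random parameters. For local Hamiltonians, results such as [8, 9] use translation invariance, and [10] treats a nearly integrable fermionic model. Recent work proves extensive entanglement depth at the spectral edge of the nine-coupling model [11] and a volume law for Sachdev–Ye–Kitaev (SYK) eigenstates [12]. It also gives rapid mixing of SYK under an external bath at high temperature [13]. For a spin coupled to a prescribed boson bath, return to equilibrium is known at weak coupling [14, 15] or weak tunnelling [16], under regularity assumptions on the bath. We know of no earlier proof of return to equilibrium at finite temperature for the closed models studied here.

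Our intuition comes from dynamical mean-field theory [17, 18], which predicts that each qubit feels a Gaussian bath with the same spectrum as the qubit itself. We derive this picture by the cavity method; see [19] for a recent rigorous use of that method in equilibrium. We then show that a qubit cannot avoid resonance with a bath that shares its spectrum. This step needs neither weak coupling nor a solution of the mean-field equations, which is why it works at every temperature.

## II. Operator Spreading in Dense Models

Of the $n$ qubits, the first $n_v$ are visible and the rest are hidden. We keep $n_v$ fixed as $n\to\infty$. The Hamiltonian is

$$H=\sum_i h_i\cdot\sigma_i+\frac1{\sqrt n}\sum_{i<j}\sum_{a,b\in\mathcal A}J_{ij}^{ab}\sigma_i^a\sigma_j^b .\tag{1}$$

The $J_{ij}^{ab}$ are independent standard Gaussians. The fields $h_i\in\mathbb R^3$ are i.i.d. and independent of the couplings, with a fixed law such that $\mathbb E|h_1|^2<\infty$. We consider two cases.

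1. $\mathcal A=\{x,y,z\}$, with any such field law. This is the two-local model of [2], scaled so that its energy is extensive.
2. $\mathcal A=\{z\}$ and $h_i=(\Gamma,0,h_i^z)$ with fixed $\Gamma\neq0$. This is the transverse-field Sherrington–Kirkpatrick model, a Boltzmann machine of the type in [1].

We write $\rho=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$, $\langle X\rangle=\operatorname{Tr}\rho X$, $X(t)=\tau_t(X)=e^{iHt}Xe^{-iHt}$ and $|X|^2=X^\dagger X$.

With indices $\alpha=(i,a)$, the interaction is $\frac12\sum K_{\alpha\gamma}\sigma_\alpha\sigma_\gamma$. Here $K$ is real and symmetric, with zero $3\times3$ diagonal blocks. Standard bounds for Gaussian matrices give $\|K\|\to2\sqrt{|\mathcal A|}<4$ in probability and $\sup_n\mathbb E\|K\|^2<\infty$. The local fields $F_\alpha=h_\alpha+\sum_\gamma K_{\alpha\gamma}\sigma_\gamma$ satisfy $i[H,\sigma_j]=2F_j\times\sigma_j$. We therefore have the operator inequalities

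$$\sum_\alpha|[H,\sigma_\alpha]|^2\le16\sum_\alpha F_\alpha^2\le32\sum_i|h_i|^2+96n\|K\|^2.\tag{2}$$

The usual Lieb–Robinson bound depends on $\sum_\gamma|K_{\alpha\gamma}|$, which is of order $\sqrt n$. We need a bound that depends only on $\|K\|$ and holds in every state. Short-time estimates of a similar kind for SYK appear in [13].

**Proposition 1.** *There is a universal $t_0>0$ such that, for arbitrary fields and any $K$ as above with $\|K\|\le4$,*

$$\Big\|\sum_\gamma\big|[\sigma_\gamma,\sigma_\alpha(t)]\big|^2\Big\|\le36\qquad\text{for all }\alpha\text{ and }|t|\le t_0 .$$

*Proof.* Attach to each qubit an ancilla with basis $|0\rangle,|x\rangle,|y\rangle,|z\rangle$. Let $\Pi_i=1-|0\rangle\langle0|_i$ and $\mathcal N=\sum_i\Pi_i$. For $r\in[\frac12,1]$, apply at every site the map

$$O\mapsto|0\rangle\otimes O+r\sum_a|a\rangle\otimes[\sigma_i^a,O],$$

and call the result $D_r(O)$. Maps at different sites commute, and $|D_r(O)|^2\ge r^2\sum_\gamma|[\sigma_\gamma,O]|^2$.

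On one qubit and its ancilla, define

$$E^b=\sum_a|a\rangle\langle0|\otimes[\sigma^a,\sigma^b],\qquad S^b=2i\sum_{a,c}\epsilon_{abc}|a\rangle\langle c|,\qquad G^b=rE^b-S^b,$$

$$M^b=r^{-1}|0\rangle\langle b|+\sum_a\big(|a\rangle\langle a|\otimes\sigma^b+|a\rangle\langle b|\otimes\sigma^a\big)-\tfrac12S^b .$$

The Leibniz rule and the identity

$$[\sigma^b,[\sigma^a,O]]=\sigma^b[\sigma^a,O]+\sigma^a[\sigma^b,O]-i\sum_c\epsilon_{abc}[\sigma^c,O]$$

give, with $D=D_r(O)$,

$$D_r(\sigma_\alpha O)=(\sigma_\alpha+rE_\alpha)D,\qquad D_r(O\sigma_\alpha)=D\sigma_\alpha+G_\alpha D,\qquad D\sigma_\alpha=(\sigma_\alpha-M_\alpha)D .$$

Apply these to each term of $H$. The terms $E_\alpha\sigma_\gamma$ and $E_\alpha E_\gamma$ cancel, leaving $D_r([H,O])=(\widetilde H+R)D-DH$, where

$$\widetilde H=H+\sum h_\alpha S_\alpha+\sum K_{\alpha\gamma}\big(S_\alpha\sigma_\gamma-\tfrac12S_\alpha S_\gamma\big),\qquad R=\sum K_{\alpha\gamma}\big(G_\alpha M_\gamma+rE_\alpha S_\gamma\big).$$

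The operator $\widetilde H$ is Hermitian. Each of $G_\alpha^\dagger,E_\alpha^\dagger,M_\alpha,S_\alpha$ is uniformly bounded and vanishes when its ancilla is in the state $|0\rangle$. Hence

$$\Big|\sum K_{\alpha\gamma}\langle G_\alpha^\dagger\xi,M_\gamma\xi\rangle\Big|\le\|K\|\Big(\sum\|G_\alpha^\dagger\xi\|^2\sum\|M_\gamma\xi\|^2\Big)^{1/2}\le C\langle\xi,\mathcal N\xi\rangle .$$

The other term of $R$ is bounded in the same way. Thus $|\langle\xi,R\xi\rangle|\le\kappa\langle\xi,\mathcal N\xi\rangle$ for a universal $\kappa$.

Set $r(t)=e^{-\kappa t}$ and $\xi(t)=D_{r(t)}(\sigma_\alpha(t))e^{iHt}\psi$. Then $\dot\xi=(i\widetilde H+iR-\kappa\mathcal N)\xi$. So $\|\xi\|$ does not increase before the time $t_0=\kappa^{-1}\log2$, at which $r=\frac12$. Since $\|D_1(\sigma_\alpha)\|=3$, the claim follows for $t\ge0$. For negative times replace $H$ by $-H$. ∎

Two given qubits therefore almost commute for a short time. Appendix A extends this to all fixed times in a Gibbs state.

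## III. Thermalization of the Visible Units

Throughout this section $H$ is either model (1), and $n_v$ and $0<\beta<\infty$ are fixed. Complete proofs are in Appendices A–D.

### A. Return to Equilibrium for Unitary Networks

Suppose that data are loaded by a channel $\mathcal E$ on the visible qubits. For example, $\mathcal E$ may replace them with an input state. The network then evolves under $H$, with no external bath. Let

$$\Delta_T(X)=\frac1T\int_0^Te^{-iHt}Xe^{iHt}\,dt,$$

and let $\Delta_\infty$ be the infinite-time average.

**Theorem 2 (Return to equilibrium).** *With the supremum taken over all channels on the visible qubits,*

$$\varepsilon(n,T):=\mathbb E\,\sup_{\mathcal E}\big\|\Delta_T(\mathcal E(\rho))-\rho\big\|_1\longrightarrow0\qquad\text{as }\min(n,T)\to\infty .$$

*The value $T=\infty$ is allowed.*

The norm is taken on all $n$ qubits, and the time needed for a given accuracy does not grow with $n$.

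The theorem implies a plateau in the input layer. Take any objective $\operatorname{Tr}[O\,\Delta_T(\mathcal E(\rho))]$ with $\|O\|\le1$, where $O$ may be global and may depend on the weights. Its expected range over all input layers $\mathcal E$ is at most $2\varepsilon(n,T)$.

It also rules out local memory. Taking $O$ to be conserved shows that no bounded conserved quantity can tell whether a given qubit was reset to $|0\rangle$ or to $|1\rangle$. A local integral of motion at that qubit would do so. In this sense neither model is many-body localized at any positive temperature.

The proof has three steps. We first show that, as $n\to\infty$, the qubits become independent given a classical random variable. That variable determines a spectral measure $\mu$ shared by all qubits. Next we show that the hidden units act on the visible ones as a boson bath with the same measure $\mu$. Finally, suppose that a conserved operator of the limit system fails to commute with a visible qubit. Resonance then forces the number of bosons that it creates to grow linearly in time, which contradicts conservation. The last step is a non-perturbative form of Fermi's golden rule.

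### B. Eigenstates of Boltzmann Machines

Let $|k\rangle$ be an eigenbasis of $H$, with energies $E_k$ and Gibbs weights $p_k=\langle k|\rho|k\rangle$. For a Hermitian visible observable $A$, the transitions out of $|k\rangle$ are described by

$$\nu_k^A=\sum_l|\langle l|A|k\rangle|^2\,\delta_{E_l-E_k}.$$

Thermal equilibrium is characterized by the Kubo–Martin–Schwinger (KMS) condition [20]. It says that releasing energy $\lambda$ has $e^{-\beta\lambda}$ times the weight of absorbing it. This holds trivially for the mixture $\sum_kp_k\nu_k^A$. It fails for the individual eigenstates of noninteracting qubits in nonzero fields.

**Theorem 3 (Detailed balance in single eigenstates).** *For every fixed Hermitian visible $A$ and every smooth, compactly supported $g$,*

$$\lim_{n\to\infty}\mathbb E\sum_kp_k\left|\int g(-\lambda)\,d\nu_k^A-\int e^{-\beta\lambda}g(\lambda)\,d\nu_k^A\right|^2=0 .$$

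**Theorem 4 (Volume law).** *Let $\rho_k=\operatorname{Tr}_h|k\rangle\langle k|$ be the visible marginal, and let $\Lambda=6\sqrt{36+\mathbb E|h_1|^2}$. Then*

$$\limsup_{n\to\infty}\mathbb E\sum_kp_k\operatorname{Tr}\rho_k^2\le(1+e^{-\beta\Lambda})^{-n_v}.$$

*Consequently, the von Neumann entropy satisfies*

$$\liminf_{n\to\infty}\mathbb E\sum_kp_kS(\rho_k)\ge n_v\log(1+e^{-\beta\Lambda}).$$

The coefficient is positive for every temperature and field strength. It tends to its maximal value $\log2$ as $\beta\to0$. The small on-site terms used in [2] are therefore not needed for visible entanglement proportional to $n_v$, once the hidden layer is large enough.

These results have several limits. They give no rate in $n$, so they do not establish the exponential decay that [2] obtains for designs. They concern a fixed number of visible qubits and Gibbs-typical eigenstates. Theorem 3 is eigenstate thermalization in the KMS sense. We do not prove the more usual statement that $\rho_k$ is close to $\operatorname{Tr}_h\rho$, since our argument allows different eigenstates to select different equilibrium states.

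## IV. Conclusion

We showed that in random all-to-all two-local models, a large hidden layer returns a fixed set of visible qubits to equilibrium at every positive temperature. Neither strong on-site disorder nor spin-glass order lets data written into those qubits survive time averaging. A network that is to retain such data must leave our setting, for example through structured weights, bounded evolution times or a visible layer that grows with $n$. It remains open to find the rate of convergence and to determine when eigenstate marginals agree with the Gibbs marginal.

## Appendix A: Proof of Conditional Independence

Fix a free ultrafilter on the system sizes, and write $\lim$ for the limit along it. A *letter* is a sequence of operators $\sigma_i^a(t)$ with $i,a,t$ fixed. A *word* is a finite product of letters. Put $\|X\|_2^2=\mathbb E\langle X^\dagger X\rangle$.

The law of $H$ is invariant under permutations of the qubits, so (2) gives $\|\sigma_\alpha(t)-\sigma_\alpha\|_2\le C|t|$. For a centered Gaussian density $f$, let $W_f=\int f(t)\tau_t(W)dt$. Shifting the contour gives $\|\rho^{-1/2}W_f\rho^{1/2}\|\le C_f$ for every word $W$. Therefore

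$$\|XW\|_2\le\|X\|\,\|W-W_f\|_2+C_f\|X\|_2.\tag{A1}$$

By induction on the length, words are equicontinuous in $\|\cdot\|_2$ as functions of their times, uniformly in $n$. Indeed, this property for $W$ makes $\|W-W_f\|_2$ uniformly small for narrow $f$, and (A1) then controls a letter added on the left. In particular, time integrals commute with $\lim$.

We use the following result on Ocneanu ultraproducts [21, Secs. 3 and 4, in particular Theorem 4.1]. Take von Neumann algebras with faithful normal states. Let $\mathcal I$ consist of the bounded sequences with $\lim(\|X_n\|_2+\|X_n^\dagger\|_2)=0$. The bounded sequences that multiply $\mathcal I$ into itself on both sides form, modulo $\mathcal I$, a von Neumann algebra. The limit state on it is faithful and normal, and its modular group acts termwise.

We apply this to bounded random matrices with the state $\mathbb E\langle\cdot\rangle$. By (A1), words belong to the ultraproduct. Let $\mathfrak M$ be the von Neumann algebra that they generate. It has separable predual, and $\omega=\lim\mathbb E\langle\cdot\rangle$ is a faithful $\beta$-KMS state for $\tau$. Finite permutations of the qubits act on $\mathfrak M$ and preserve $\omega$.

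Let $\Omega$ be the cyclic and separating vector of $\omega$, and define $L$ by $e^{itL}X\Omega=\tau_t(X)\Omega$. Let $\nu_X$ be the spectral measure of $L$ in the vector $X\Omega$. We use two standard consequences of the KMS condition [20]:

$$d\nu_{X^\dagger}(-\lambda)=e^{-\beta\lambda}d\nu_X(\lambda),\qquad\|Xu\|_2\le\|u\|\,\|X\|_2\ \text{ for }\tau\text{-invariant }u.\tag{A2}$$

A bounded sequence in $\mathfrak M$ that converges on $\Omega$ converges strongly. By the mean ergodic theorem, the time averages of $X$ therefore converge strongly to an invariant element $\overline X$. The map $X\mapsto\overline X$ is the normal conditional expectation onto the invariant elements.

Suppose that $\mathcal Z\cong L^\infty(P)$ is a von Neumann algebra of central, invariant elements. Denote the points of its probability space by $\zeta$, and the $\omega$-preserving conditional expectation onto it by $\mathcal C$. Disintegrating the joint spectral measure of $\mathcal Z$ and $L$ gives measures $\nu_{X,\zeta}$ with

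$$\mathcal C(X^\dagger\tau_tX)(\zeta)=\int e^{i\lambda t}d\nu_{X,\zeta}.$$

They satisfy the first identity in (A2) almost surely, as one sees by applying it to $zX$ with $z\in\mathcal Z$. For contractions $Y,Y'$, polarization and Cauchy–Schwarz then give complex measures $\nu_\zeta$ with

$$\mathcal C(Y\tau_tY')(\zeta)=\int e^{i\lambda t}d\nu_\zeta,\qquad\int d|\nu_\zeta|\le1,\qquad\int e^{-\beta\lambda}d|\nu_\zeta|\le1.\tag{A3}$$

For a word $W$, let $W^{(j)}$ be the ordered product of its letters on qubit $j$. For a one-qubit word $X$, let $X_j$ be its copy on qubit $j$. The next lemma combines the averaging argument behind the quantum de Finetti theorem [22] with the analytic continuation of Reeh and Schlieder [23].

**Lemma 5.** *There is an algebra $\mathcal Z$ as above such that, for every word $W$ and every one-qubit word $X$,*

$$\mathcal C(W)=\prod_j\mathcal C(W^{(j)}),\qquad\frac1m\sum_{j\le m}X_j\longrightarrow\mathcal C(X_1)\ \text{ strongly}.\tag{A4}$$

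*Moreover, $\mathcal C(X_j)$ does not depend on $j$, and letters on different qubits commute.*

*Proof.* For $i\ne j$ and $|t|\le t_0$, Proposition 1 and permutation symmetry give

$$\|[\sigma_j^b,\sigma_i^a(t)]\|_2^2\le\frac{36}{n-1}+4\,\mathbb P(\|K\|>4).$$

So, in $\mathfrak M$, letters on different qubits commute if their times differ by at most $t_0$.

The inner product $\langle X_i\Omega,X_j\Omega\rangle$ is the same for all $i\ne j$. Hence $m^{-1}\sum_{j\le m}X_j$ has a strong limit $\Phi(X)$, which is fixed by permutations.

Call a word *short* if all its times lie in $(-t_0/4,t_0/4)$. Let $z$ be the real or imaginary part of $\Phi(X)$ for a short $X$. It commutes with every letter whose time satisfies $|t|<t_0/2$. It therefore commutes with $\tau_s(z)$ for $|s|<t_0/4$. For these $s$, (A2) gives

$$0=\omega([z,\tau_sz])=2i\int_{\lambda>0}(1-e^{-\beta\lambda})\sin(\lambda s)\,d\nu_z .$$

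Integrating in $s$ replaces the sine by $(1-\cos\lambda s)/\lambda\ge0$. Hence $\nu_z$ has no mass on $(0,\infty)$, and by (A2) it has none on $(-\infty,0)$. Thus $z$ is invariant. Since it commutes with the letters at time zero, it is central. Let $\mathcal Z$ be generated by all such $z$. It is fixed by permutations, so $\mathcal C(X_j)$ does not depend on $j$.

If $W$ is short, then $W=\prod_jW^{(j)}$. For $z\in\mathcal Z$, the number $\omega(zW)$ is unchanged when the qubits of $W$ are given other distinct labels. Averaging over the labels yields $\omega(zW)=\omega(z\prod_j\Phi(W^{(j)}))$. This proves the first identity in (A4) for short words.

For a general word with times $t_1,\dots,t_\ell$, regard

$$\omega(zW)-\omega\Big(z\prod_j\mathcal C(W^{(j)})\Big)$$

as a function of $s_1=t_1$ and $s_q=t_q-t_{q-1}$. It vanishes on a cube around the origin. Changing $s_q$ translates a final segment of $W$, and a final segment of each $W^{(j)}$. The bounds in (A3) are preserved by convolution. So, in each $s_q$ separately, the function extends analytically to $0<\operatorname{Im}s_q<\beta$ and continuously to the boundary. By Schwarz reflection, such a function vanishes identically if it vanishes on a real interval. Extending one variable at a time proves the first identity for all words.

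That identity gives $\|m^{-1}\sum_{j\le m}X_j-\mathcal C(X_1)\|_2^2\le1/m$. It also gives $\|[\sigma_i^a(t),\sigma_j^b(s)]\|_2=0$ for $i\ne j$. ∎

We define the $\mathcal Z$-measurable random measure

$$\mu_\zeta=\sum_{a\in\mathcal A}\nu_{\sigma_1^a,\zeta},\qquad\hat\mu(t)=\int e^{i\lambda t}d\mu=\sum_{a\in\mathcal A}\mathcal C\big(\sigma_1^a\sigma_1^a(t)\big).\tag{A5}$$

It has mass $|\mathcal A|$ and satisfies $d\mu(-\lambda)=e^{-\beta\lambda}d\mu(\lambda)$.

## Appendix B: Proof that the Hidden Units Form a Gaussian Bath

We first define the bath model for a given finite measure $\mu$. Take one boson Fock space over $L^2(\mu)$ for each $\alpha=(i,a)$ with $i\le n_v$ and $a\in\mathcal A$. With $e_t(\lambda)=e^{i\lambda t}$, set

$$B_\alpha(t)=a_\alpha^\dagger(e_t)+a_\alpha(e_t),\qquad V(t)=\sum_{i\le n_v}h_i\cdot\sigma_i+\sum_\alpha\sigma_\alpha B_\alpha(t).$$

Let $U_t$ solve $\dot U_t=iU_tV(t)$ with $U_0=1$. The usual bounds on creation operators show that its Dyson series converges on vectors with all exponential moments of the boson number. It defines a unitary that preserves this domain, on which all our Fock-space computations take place.

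Represent visible letters by $\sigma_\gamma(t)=U_t\sigma_\gamma U_t^\dagger$. Let $\Omega_0$ be the vacuum tensored with a purification of the maximally mixed visible state. For a visible word $W$, let $\langle W\rangle_\mu$ be $\langle\Omega_0,W\Omega_0\rangle$ averaged over $h_1,\dots,h_{n_v}$.

Now let $H'$ consist of the terms of (1) that act only on hidden qubits. Let $\rho'$ be its Gibbs state on all $n$ qubits, which is maximally mixed on the visible ones. Put $\omega'(X)=\lim\mathbb E\operatorname{Tr}\rho'X_n$.

**Lemma 6.** *The state $\omega'$ is well defined and normal on $\mathfrak M$. There is a constant $C$ such that, for $0\le X\le1$,*

$$\omega(X)\le\frac C{\log(1/\omega'(X))},\qquad\omega'(X)\le\frac C{\log(1/\omega(X))}.\tag{B1}$$

*With $\mu$ as in (A5), every visible word $W$ and bounded measurable function $f$ satisfy*

$$\omega'\big(f(\mu)W\big)=\omega'\big(f(\mu)\langle W\rangle_\mu\big).\tag{B2}$$

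*Proof.* Since $\operatorname{Tr}\rho'(H-H')=0$, the relative entropies satisfy

$$S(\rho\|\rho')+S(\rho'\|\rho)=-\beta\langle H-H'\rangle .$$

The expectation of the right side is bounded uniformly in $n$, by (2) and permutation symmetry. Apply data processing to the measurement $\{X_n,1-X_n\}$, treating the weights as a classical register. The binary relative entropy of $p$ and $p'$ is at least $p\log(1/p')-\log2$, which gives (B1). In turn, (B1) shows that $\omega'$ vanishes on $\mathcal I$ and is normal.

For (B2), first let $W$ be any word, and let $W_v$ be its visible subword. Couplings between visible qubits have total expected norm $O(n^{-1/2})$, so we may drop them from the dynamics. Pass to the interaction picture of $H'$, and expand each $e^{iHt}e^{-iH't}$ and its adjoint in a Dyson series. The series has the same form as in the bath model, with $B_\alpha(s)$ replaced by

$$n^{-1/2}\sum_{j>n_v}\sum_{b\in\mathcal A}J_{ij}^{ab}\,e^{iH's}\sigma_j^be^{-iH's}.$$

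These couplings are independent of $H'$, so we average over them by Wick's rule. A term with $q$ such fields has at most $(q-1)!!$ pairings, each of modulus at most $3^{q/2}$. The time-ordered integrals contribute $C^q/q!$. The series therefore converges uniformly in $n$ and on bounded sets of visible fields. Since words have norm one, we can remove a cutoff on those fields afterwards.

Each pair in a pairing carries one summed hidden qubit. Up to an error $O(1/n)$, these qubits are distinct from each other and from those in $W$. By permutation symmetry we can give them fixed labels.

Appendix A applies unchanged to the hidden system $H'$. Denote the resulting objects by $\mathcal C'$, $\mu'$ and $P'$. By Lemma 5, a pair of fields at times $s,s'$ contributes $\hat\mu'(s'-s)$ in the limit. This is the vacuum covariance of $B_\alpha(s)$ and $B_\alpha(s')$. The hidden letters of $W$ factor out, and the operators $U_tU_t^\dagger$ that surrounded them cancel. Resumming gives

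$$\omega'(W)=\int\langle W_v\rangle_{\mu'}\prod_{j>n_v}\mathcal C'(W^{(j)})\,dP'.$$

Apply this to a visible word $W$ multiplied by factors $\sum_{a\in\mathcal A}\sigma_j^a\sigma_j^a(t_q)$ on distinct hidden qubits. Average over their labels, using (A4) and the normality of $\omega'$. We obtain

$$\omega'\big(f(\mu)W\big)=\int f(\mu')\langle W\rangle_{\mu'}\,dP'\qquad\text{for }f(\mu)=\prod_q\hat\mu(t_q).$$

These functions are closed under products and conjugation, and they generate the Borel sets of measures of mass $|\mathcal A|$. The monotone class theorem extends the identity to all bounded measurable $f$. Taking $W=1$ shows that $\mu'$ has the law of $\mu$ under $\omega'$. This proves (B2). ∎

## Appendix C: Proof that Conserved Quantities Are Central

**Proposition 7.** *Every $\tau$-invariant element of $\mathfrak M$ is central.*

*Proof.* Words span a weakly dense subalgebra and $X\mapsto\overline X$ is normal. So it suffices to treat $u=\overline W$ for a word $W$ of length $\ell$. Fix $\sigma=\sigma_i^a$ with $a\in\mathcal A$. The algebra $\mathfrak M$ does not depend on $n_v$, so we may count $i$ and the qubits of $W$ as visible. Put $y=[\sigma,u]$, and suppose that $d=\|y\|_2^2>0$.

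*Step 1: choice of modes.* Fix an integer $R$ so large that

$$\frac2R+\int\mu_\zeta\{|\lambda|\ge R\}\,dP\le\frac d8,$$

and put $c=R^{-2}e^{-\beta R}$. For an integer $T$, divide $[-R,R)$ into intervals $I_k$ of length $1/T$. Call $I_k$ *good* if $\mu(I_k)\ge c/T$. The other intervals have total $\mu$-mass at most $2Rc$. By detailed balance, their reflections have total mass at most $2/R$.

Let $g_k=T^{-1/2}\mu(I_k)^{-1}\mathbf 1_{I_k}$ for good intervals, and $g_k=0$ otherwise. These functions are orthogonal in $L^2(\mu)$, and $\|g_k\|^2\le1/c$. Put $\phi_k(s)=\langle g_k,e_s\rangle$. For a good interval, this is $T^{-1/2}$ times an average of $e^{i\lambda s}$ over $I_k$.

Every Hilbert-space-valued function $b$ on $[0,2T]$ satisfies the large sieve inequality

$$\sum_k\Big\|\int_0^{2T}\phi_k(s)b(s)\,ds\Big\|^2\le10\pi\int_0^{2T}\|b(s)\|^2ds.\tag{C1}$$

We recall Gallagher's proof [24]. With $\hat b(\lambda)=\int e^{i\lambda s}b(s)ds$, the $k$th term is at most

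$$\frac1T\sup_{I_k}\|\hat b\|^2\le\int_{I_k}\|\hat b\|^2+\frac2T\int_{I_k}\|\hat b\|\,\|\hat b'\|.$$

Summing over $k$ and applying Cauchy–Schwarz and Plancherel gives (C1).

Define

$$Y_k=\int_0^T\phi_k(s)\sigma(s)\,ds,\qquad Q_T(X)=\frac1T\sum_k|[Y_k,X]|^2 .$$

These expressions make sense both in the bath model and in $\mathfrak M$, where $\phi_k(s)\in\mathcal Z$. In $\mathfrak M$, applying (C1) for each $\zeta$ gives

$$0\le Q_T(X)\le40\pi\|X\|^2,\qquad\omega(Q_T(X))\le10\pi\sup_s\|[\sigma(s),X]\|_2^2.\tag{C2}$$

*Step 2: resonance gives a lower bound.* By (A2), left and right multiplication by $u$ are contractions on the Hilbert space of $\omega$. They commute with $L$ and $\mathcal Z$. Hence

$$\nu_{y,\zeta}\le4\nu_{\sigma,\zeta}\le4\mu_\zeta .$$

This is where we use that the qubit and the bath share a spectrum. Since $[\sigma(s),u]=\tau_s(y)$,

$$\omega(Q_T(u))=\frac1T\sum_k\iint\Big|\int_0^T\phi_k(s)e^{i\lambda's}ds\Big|^2d\nu_{y,\zeta}(\lambda')\,dP .$$

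If $I_k$ is good and $-\lambda'\in I_k$, all phases in the inner integral lie in $[-1,1]$. Its squared modulus is then at least $T/4$. Our choices of $R$ and $c$ give $\omega(Q_T(u))\ge d/4-d/8=d/8$ for every $T$.

Let $w$ be a finite convex combination of time translates of $W$, with all times in some interval $[0,T_0]$. We can make $\|w-u\|_2$ arbitrarily small. By (A1), which persists in $\mathfrak M$, this also makes $\sup_s\|[\sigma(s),w-u]\|_2$ arbitrarily small. The map $X\mapsto\omega(Q_T(X))^{1/2}$ is a seminorm and $\tau_Tu=u$. So (C2) gives $\omega(Q_T(\tau_Tw))\ge d/16$ for all $T$, once $w$ is close enough to $u$. By (B1) and (C2),

$$\omega'(Q_T(\tau_Tw))\ge\delta\tag{C3}$$

for some $\delta>0$ that is independent of $T$ and of such $w$.

*Step 3: conservation gives an upper bound.* Work in the bath model with $\mu$ and the visible fields fixed. Take $T\ge\max(T_0,1/c)$. In this step $C$ depends only on $\ell$.

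Let $a_k=a_{(i,a)}(g_k)$. Since $[a_k,V(s)]=\phi_k(s)\sigma$, Duhamel's formula gives

$$U_ta_kU_t^\dagger=a_k-i\int_0^t\phi_k(s)\sigma(s)\,ds .$$

The left side commutes with each visible letter $\sigma_\gamma(t)$. Therefore

$$[a_k,\sigma_\gamma(t)]=i\int_0^t\phi_k(s)\,[\sigma(s),\sigma_\gamma(t)]\,ds.$$

Let $X$ be $w$ or $\tau_Tw$. The Leibniz rule gives

$$[a_k,X]=\int_0^{2T}\phi_k(s)X'(s)\,ds,\qquad[a_l,[a_k,X]]=\int_0^{2T}\!\!\int_0^{2T}\phi_k(s)\phi_l(s')X''(s,s')\,ds\,ds'.$$

The kernels do not depend on $k$ or $l$, and they satisfy $\|X'\|\le2\ell$ and $\|X''\|\le4\ell(\ell+1)$. For $X=w$, the kernel $X'(s)$ vanishes when $s>T_0$. For $X=\tau_Tw$, it equals $i[\sigma(s),\tau_Tw]$ when $s<T$ and vanishes when $s>T+T_0$.

Put $N=\sum_ka_k^\dagger a_k$, $\xi_0=w\Omega_0$ and $\xi=\tau_T(w)\Omega_0$. Since $a_k\Omega_0=0$, one or two applications of (C1) give

$$\langle\xi_0,N\xi_0\rangle\le CT_0,\qquad\langle\xi,N\xi\rangle\le CT,\qquad\sum_k\big\|a_k\xi-i[Y_k,\tau_Tw]\Omega_0\big\|^2\le CT_0,$$

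$$\|N\xi\|^2=\sum_{k,l}\|a_la_k\xi\|^2+\sum_k\|g_k\|^2\|a_k\xi\|^2\le CT^2 .$$

It follows that

$$\langle\xi,N\xi\rangle=\langle\xi-\xi_0,N\xi\rangle+\langle\xi_0,N\xi\rangle\le CT\|\xi-\xi_0\|+C\sqrt{T_0T},$$

and hence

$$\langle\Omega_0,Q_T(\tau_Tw)\Omega_0\rangle\le C\|\xi-\xi_0\|+C\sqrt{T_0/T}.$$

Average over the visible fields and over the law of $\mu$ under $\omega'$. By (B2) and Jensen's inequality,

$$\omega'(Q_T(\tau_Tw))\le C\,\omega'\big(|\tau_Tw-w|^2\big)^{1/2}+C\sqrt{T_0/T}.$$

We have $\|\tau_Tw-w\|_2\le2\|w-u\|_2$ for all $T$. By (B1), we can therefore choose $w$ so that the first term is below $\delta/2$ for all $T$. Letting $T\to\infty$ contradicts (C3).

Thus $u$ commutes with $\sigma_i^a$ for every $i$ and every $a\in\mathcal A$. By invariance it commutes with their time translates. This finishes case 1. In case 2, $\sigma_i^z(t)-\sigma_i^z=2\Gamma\int_0^t\sigma_i^y(s)ds$. Since $\Gamma\ne0$, the operator $u$ also commutes with $\sigma_i^y$, hence with $\sigma_i^x$ and with all letters. ∎

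## Appendix D: Proofs of the Main Theorems

Let $A$ and $A'$ be fixed visible operators. Let $g(\lambda)=\int f(t)e^{i\lambda t}dt$ be a Gaussian or a smooth function of compact support. Define

$$Y=\int f(t)A'(t)\,dt,\qquad Z=A\,\tau_{i\beta}(Y)-YA .$$

The operator $\tau_{i\beta}(Y)=\rho Y\rho^{-1}$ is obtained from $Y$ by replacing $g$ with $e^{-\beta\lambda}g$, so $Z$ defines an element of $\mathfrak M$. For invariant $u$, the KMS condition and Proposition 7 give

$$\omega(uZ)=\omega(YuA)-\omega(uYA)=0 .$$

Hence $\overline Z=0$. In terms of the finite systems,

$$\lim_{T\to\infty}\ \lim\ \|\Delta_T(Z)\|_2=0.\tag{D1}$$

*Proof of Theorem 2.* Expand the channel in visible Pauli strings as $\mathcal E(X)=\sum\chi_{AA'}AXA'$. Then $|\chi_{AA'}|\le1$ and $\sum\chi_{AA'}A'A=1$. Therefore

$$\varepsilon(n,T)\le\sum_{A,A'}\mathbb E\|\Delta_T(A\rho A'-A'A\rho)\|_1 .$$

Take $f$ to be a centered Gaussian density. We have $A\rho Y-YA\rho=Z\rho$ and $\mathbb E\|X\rho\|_1\le\|X\|_2$. So each summand is at most

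$$\|A'-Y\|_2+\|(A'-Y)A\|_2+\|\Delta_T(Z)\|_2 .$$

By equicontinuity, the first two terms are small uniformly in $n$ when $f$ is narrow. With (D1), this gives $\lim_{T\to\infty}\lim\varepsilon(n,T)=0$ along every free ultrafilter.

Cutting $[0,T']$ into blocks of length $T$ shows that $\varepsilon(n,T')\le\varepsilon(n,T)+2T/T'$ for $T\le T'\le\infty$. Suppose that the theorem failed along a sequence $(n_m,T_m)$. An ultrafilter containing the set $\{n_m\}$ would then give a contradiction. ∎

*Proof of Theorem 3.* Take $A'=A$. Then

$$\langle k|Z|k\rangle=\int e^{-\beta\lambda}g(\lambda)\,d\nu_k^A-\int g(-\lambda)\,d\nu_k^A .$$

Time averaging preserves diagonal entries, so $\mathbb E\sum_kp_k|\langle k|Z|k\rangle|^2\le\|\Delta_T(Z)\|_2^2$ for every $T$. By (D1), the left side tends to zero along every free ultrafilter. ∎

*Proof of Theorem 4.* We have $\operatorname{Tr}\rho_k^2=2^{-n_v}\sum_A\langle k|A|k\rangle^2$, where $A$ runs over visible Pauli strings. Bounding diagonal entries by time averages as above gives

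$$\lim\mathbb E\sum_kp_k\operatorname{Tr}\rho_k^2\le2^{-n_v}\sum_A\int\nu_{A,\zeta}(\{0\})\,dP.\tag{D2}$$

By Lemma 5, $\nu_{A,\zeta}$ is the convolution of the measures of the factors of $A$.

These one-qubit measures almost surely have no nonzero atoms. Otherwise, by (A2), some $\nu_{\sigma_1^a,\zeta}$ has an atom $\lambda(\zeta)>0$ on a set of positive probability. Choose it measurably, restrict to that set, and let $v_j$ be the strong limit of $T^{-1}\int_0^Te^{-i\lambda t}\sigma_j^a(t)dt$. The product $v_1v_2^\dagger$ is invariant, hence central, so $[v_1,v_1^\dagger]v_2^\dagger v_2=0$. Applying $\mathcal C$ and using (A2) and (A4) gives

$$(e^{-\beta\lambda}-1)\,\nu_{\sigma_1^a,\zeta}(\{\lambda\})^2=0,$$

which is a contradiction.

Let $m^a=\overline{\sigma_1^a}$. The vector $m$ is central and $|m|\le1$. The atom of $\nu_{\sigma_1^a,\zeta}$ at zero is $\mathcal C((m^a)^2)$. So the right side of (D2) equals

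$$\int\Big(\frac{1+\mathcal C(|m|^2)}2\Big)^{n_v}dP\le\int p^{\,n_v}dP,\qquad p:=\frac{1+\mathcal C(|m|)}2.\tag{D3}$$

It remains to bound $p$. Put $X_j=\sum_{a\in\{x,y,z\}}|\sigma_j^a(t)-\sigma_j^a|^2$. By (2) and the law of large numbers, $n^{-1}\sum_jX_j\le\Lambda^2t^2$ with probability tending to one. By permutation symmetry and (A4), the moments of this bounded operator converge to those of $\mathcal C(X_1)$. Thus $\mathcal C(X_1)\le\Lambda^2t^2$. Letting $t\to0$, Fatou's lemma gives

$$\sum_a\int\lambda^2d\nu_{\sigma_1^a,\zeta}\le\Lambda^2\quad\text{almost surely}.$$

Choose, as a measurable function of $m$, a right-handed orthonormal frame $(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ with $m=|m|\mathbf e_3$. Let $\sigma^-=\frac12(\mathbf e_1-i\mathbf e_2)\cdot\sigma_1$, and write $\nu=\nu_{\sigma^-,\zeta}$. The operators $(\sigma^-)^\dagger\sigma^-$ and $\sigma^-(\sigma^-)^\dagger$ are $(1\pm\mathbf e_3\cdot\sigma_1)/2$. Hence $\nu$ has mass $p\ge\frac12$, and (A2) gives $\int e^{-\beta\lambda}d\nu=1-p$.

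The coefficients of $\sigma^-$ are central and invariant, and their squared moduli sum to $\frac12$. Cauchy–Schwarz therefore gives $\nu\le\frac12\sum_a\nu_{\sigma_1^a,\zeta}$. So the probability measure $\nu/p$ has second moment at most $\Lambda^2$. By Jensen's inequality, $(1-p)/p\ge e^{-\beta\Lambda}$, that is, $p\le(1+e^{-\beta\Lambda})^{-1}$.

Inserting this in (D3) proves the purity bound along every free ultrafilter, and hence for the limit superior. The entropy bound follows from $S(\rho_k)\ge-\log\operatorname{Tr}\rho_k^2$ and Jensen's inequality. ∎
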